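# Exchange of summands and quadratic minimization on a uniform grid in a polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short deterministic proof of Nesterov's estimate for the minimization of a quadratic function, convex or not, over the convex hull of finitely many nodes. The estimate says that the best average of $k$ nodes has error at most $\frac1k(f^*-f_*)$, where $f_*$ is the optimal value and $f^*$ is the largest value at a node. We write a minimizer as the average of $k$ copies of itself and exchange the copies for nodes, one at a time. Each exchange costs at most $\frac1{k^2}(f^*-f_*)$, because a certain difference of two quadratic functions is affine. If some minimizer is a convex combination of $s$ nodes, then fewer than $s$ exchanges are enough. The same idea gives the known estimate for square-free forms on the standard simplex.

**Keywords:** Quadratic optimization, polynomial optimization, standard simplex, uniform grid, deterministic rounding.

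## 1 Introduction

**Motivation.** Minimizing a quadratic function over a polytope is NP-hard already for the standard simplex, by the theorem of Motzkin and Straus [11]. Bomze and de Klerk [4] used approximations of the copositive cone to show that a search over a uniform grid in the simplex is a polynomial-time approximation scheme. Nesterov [12, Theorems 2 and 3] proved the sharper estimate (3.1) below, for the simplex and for any polytope given by its nodes.

His proof computes the covariance matrix of a random walk. De Klerk, Laurent and Sun [8] shortened the computation by applying the multinomial theorem to Bernstein approximations, and in [9] they used the hypergeometric distribution. A recent proof of the approximation property by sampling and concentration [3] gives a weaker rate. The shortest version of the averaging argument that we know is Maurey's empirical method [13]. One draws $k$ independent nodes whose expectation is a minimizer, expands the objective at their average, and treats the diagonal and off-diagonal terms separately. The proofs in [8], [9] and [12], like this last one, construct a distribution on the grid and compute its second moments.

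In this paper we show that both steps can be dropped. The only fact we use is that an affine function attains its minimum over a polytope at a node. The proof consists of Lemma 1 and Theorem 1. It needs no barycentric coordinates and no optimality conditions. It also covers general polytopes and non-homogeneous objectives directly, without a reduction to the simplex.

The estimate itself is Nesterov's, and our argument has several relatives. Fixing the summands one by one is the pattern of the method of conditional expectations [1], and our exchange can be viewed as that method with the expectation removed. Greedy choices of nodes are familiar in the approximate Carathéodory problem, where the objective is a convex distance function [6, 10]. The vertex principle for multi-affine functions, combined with polar forms [14], was used for polynomial optimization over boxes in [2]. Our contribution is the direct derivation of (3.1) from the cancellation in Lemma 1, which we have not seen in the literature.

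**Contents.** Section 2 describes one exchange. In Section 3 we prove the main estimate and then refine it by counting the exchanges. Section 4, which is not needed for the main result, treats forms of higher degree on the simplex.

**Notation.** We write $\langle\cdot,\cdot\rangle$ for the standard scalar product in $R^n$ and $e_1,\dots,e_n$ for the basis vectors. The feasible set is

$$\mathcal P=\mathrm{Conv}\{u_1,\dots,u_N\}\subset R^n ,$$

and the points $u_i$ are called its *nodes*. The standard simplex $\Delta_n$ has the nodes $e_1,\dots,e_n$. For an integer $k\ge1$, the *grid* $\mathcal G_k$ consists of all points $\frac1k(v_1+\dots+v_k)$, where $v_1,\dots,v_k$ are nodes, not necessarily distinct. For an objective function $f$ we put

$$f_*=\min_{x\in\mathcal P}f(x),\qquad f_k^*=\min_{x\in\mathcal G_k}f(x),\qquad f^*=\max_{1\le i\le N}f(u_i).$$

Since $\mathcal G_k\subseteq\mathcal P$, we always have $f_k^*\ge f_*$. A global minimizer of $f$ on $\mathcal P$ is denoted by $x^*$.

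## 2 Exchange of one summand

In this section and the next,

$$f(x)=\langle Qx,x\rangle+2\langle a,x\rangle+c,$$

where $Q$ is an arbitrary symmetric matrix, $a\in R^n$ and $c\in R$.

**Lemma 1** *For any $k\ge1$, $w\in R^n$ and $z\in\mathcal P$ there is a node $v$ such that*

$$f\left(\tfrac{w+v}{k}\right)\le f\left(\tfrac{w+z}{k}\right)+\tfrac1{k^2}(f^*-f_*). \tag{2.1}$$

**Proof:**
Consider the function

$$\ell(y)=f\left(\tfrac{w+y}{k}\right)-\tfrac1{k^2}f(y).$$

Its two terms have the same quadratic part $\frac1{k^2}\langle Qy,y\rangle$. Hence $\ell$ is affine, and it attains its minimum over $\mathcal P$ at some node $v$. The inequality $\ell(v)\le\ell(z)$ gives

$$f\left(\tfrac{w+v}{k}\right)-f\left(\tfrac{w+z}{k}\right)\le\tfrac1{k^2}\big(f(v)-f(z)\big)\le\tfrac1{k^2}(f^*-f_*).$$

□

## 3 Quadratic minimization on the grid

We can now prove the main result, which is Theorem 3 of [12].

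**Theorem 1** *For any quadratic function $f$ and any $k\ge1$,*

$$0\le f_k^*-f_*\le\tfrac1k(f^*-f_*). \tag{3.1}$$

**Proof:**
Write $x^*=\frac1k(x^*+\dots+x^*)$, with $k$ summands. Exchange them for nodes one after another, each time applying Lemma 1 with $z=x^*$ and with $w$ equal to the sum of the other $k-1$ current summands. After $k$ exchanges we are at a point of $\mathcal G_k$, and the value of $f$ has grown from $f_*$ by at most $k\cdot\frac1{k^2}(f^*-f_*)$. □

Theorem 2 of [12] and the statements on relative accuracy are special cases.

**Corollary 1** *If $\mathcal P=\Delta_n$ and $f(x)=\langle Qx,x\rangle$, then for any $k\ge1$*

$$0\le f_k^*-f_*\le\tfrac1k\Big[\max_{1\le i\le n}Q^{(i,i)}-f_*\Big].$$

*For any polytope $\mathcal P$ and any quadratic $f$ that is non-positive at all nodes, we have $f_*\le0$ and $f_k^*-f_*\le\frac1k(-f_*)$.*

**Proof:**
In the first case $f(e_i)=Q^{(i,i)}$. In the second case $f_*\le f^*\le0$. □

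A grid point is determined by a multiset of $k$ nodes. Thus $f_k^*$ can be found by at most $\binom{N+k-1}{k}$ evaluations of $f$, which is polynomial in $N$ for fixed $k$.

The error in Theorem 1 is the number of exchanges multiplied by the cost of one exchange. A summand that is already a node need not be exchanged. We can therefore save by setting aside integer parts, as is usual in rounding on the simplex (see [5]).

**Theorem 2** *Let $f$ be quadratic, and let some minimizer $x^*$ be a convex combination of $s$ nodes. Then for any $k\ge1$*

$$f_k^*-f_*\le\tfrac{\min\{k,\,s-1\}}{k^2}\,(f^*-f_*). \tag{3.2}$$

**Proof:**
After renumbering the nodes, let $x^*=\sum_{i=1}^s p_iu_i$ with $p_i\ge0$ and $\sum_i p_i=1$. Write $kp_i=\alpha_i+\beta_i$, where $\alpha_i\ge0$ is an integer and $0\le\beta_i<1$. Then

$$r=\sum_{i=1}^s\beta_i=k-\sum_{i=1}^s\alpha_i$$

is an integer with $0\le r\le\min\{k,s-1\}$. If $r=0$, then $x^*\in\mathcal G_k$. Otherwise $z=\frac1r\sum_i\beta_iu_i$ belongs to $\mathcal P$, and

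$$x^*=\tfrac1k\Big(\sum_{i=1}^s\alpha_iu_i+rz\Big)$$

is the average of $k-r$ nodes and $r$ copies of $z$. It remains to apply Lemma 1 to these $r$ copies. □

On $\Delta_n$ we can always take $s\le n$. A minimizer with denominator $q$ has at most $q$ non-zero coordinates. Hence (3.2) also contains the estimate $\frac q{k^2}(\max_{\Delta_n}f-f_*)$ of [9, Theorem 2.2]. We do not claim that the factor in (3.2) is the best possible. For the Euclidean approximate Carathéodory problem, the optimal dimension-dependent constant was found by Tinarrage [15] by a much longer argument.

## 4 Forms of higher degree

Let $\mathcal P=\Delta_n$, and let $f$ be a homogeneous polynomial of degree $m\ge2$. Denote by $T$ its polar form, that is, the symmetric $m$-linear form with $T(x,\dots,x)=f(x)$. Let $b$ be the largest of the numbers $T(e_{i_1},\dots,e_{i_m})$ over all tuples $(i_1,\dots,i_m)$ in which some index is repeated. Put

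$$\theta=\frac{k(k-1)\cdots(k-m+1)}{k^m}.$$

**Theorem 3** *For any form $f$ of degree $m\ge2$ on $\Delta_n$ and any $k\ge1$,*

$$0\le f_k^*-f_*\le(1-\theta)(b-f_*)\le\tfrac{m(m-1)}{2k}(b-f_*). \tag{4.1}$$

**Proof:**
Define

$$F(z_1,\dots,z_k)=\sum T(z_{j_1},\dots,z_{j_m}),$$

where the sum runs over the $\theta k^m$ tuples $(j_1,\dots,j_m)$ of distinct indices from $\{1,\dots,k\}$. This function is affine in each $z_j$. Starting from $(x^*,\dots,x^*)$, we can therefore exchange its arguments for nodes one by one without increasing it. We obtain nodes $v_1,\dots,v_k$ with

$$F(v_1,\dots,v_k)\le\theta k^mf_*.$$

The multilinear expansion of $f(v_1+\dots+v_k)$ consists of $F(v_1,\dots,v_k)$ and $(1-\theta)k^m$ further terms. Each of these has a repeated argument, so it is at most $b$. Dividing by $k^m$, we get

$$f_k^*\le\theta f_*+(1-\theta)b .$$

This is the middle inequality in (4.1). Since $\theta<1$ and $f_k^*\ge f_*$, it also shows that $b\ge f_*$. Finally, at most $\binom m2k^{m-1}$ tuples contain a repetition, so $1-\theta\le\frac{m(m-1)}{2k}$. □

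The number $T(e_{i_1},\dots,e_{i_m})$ is a positive multiple of the coefficient of the monomial $x^{(i_1)}\cdots x^{(i_m)}$ in $f$. If all monomials of $f$ are square-free, then $b=0$, and we recover Lemma 3 of [12]. For a general form these numbers are its Bernstein coefficients, and (4.1) is the kind of estimate on which the approximation schemes of [7] and [8] rest.

## References

[1] N. Alon and J.H. Spencer. *The Probabilistic Method.* 4th edition, Wiley, 2016.

[2] M.A. Ben Sassi and A. Girard. Computation of polytopic invariants for polynomial dynamical systems using linear programming. arXiv:1012.1256, 2010.

[3] M. Bernasconi, M. Castiglioni, A. Celli and G. Farina. A unifying framework for quasi-polynomial optimization of fixed-degree polynomials. arXiv:2607.25693, 2026.

[4] I.M. Bomze and E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. 24 (2002), 163–185.

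[5] I.M. Bomze, S. Gollowitzer and E.A. Yıldırım. Rounding on the standard simplex: regular grids for global optimization. J. Global Optim. 59 (2014), 243–258.

[6] C.W. Combettes and S. Pokutta. Revisiting the approximate Carathéodory problem via the Frank–Wolfe algorithm. arXiv:1911.04415, 2019.

[7] E. de Klerk, M. Laurent and P.A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. Theoret. Comput. Sci. 361 (2006), 210–225.

[8] E. de Klerk, M. Laurent and Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. Math. Program. 151 (2015), 433–457.

[9] E. de Klerk, M. Laurent and Z. Sun. An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution. SIAM J. Optim. 25 (2015), 1498–1514.

[10] L.K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. Ann. Statist. 20 (1992), 608–613.

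[11] T.S. Motzkin and E.G. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canadian J. Math. 17 (1965), 533–540.

[12] Yu. Nesterov. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper 2003/71, 2003.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Exposé V.

[14] L. Ramshaw. Blossoms are polar forms. Comput. Aided Geom. Design 6 (1989), 323–358.

[15] R. Tinarrage. Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854, 2026.
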